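# The Number of Move Types Needed by TMCMC and Generalized Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation-based MCMC (TMCMC) updates $k$ variables with one scalar, but chooses among exponentially many move types. We ask how far this number can be reduced. Consider reversible chains for the standard normal distribution on $\mathbb R^k$ that move along $r$ fixed one-parameter groups of coordinatewise affine maps. If $r\approx k^\alpha$, where $0<\alpha<1$ and $1/\alpha$ is not an integer, the smallest possible relaxation time is $k^{1+(1-\alpha)\lfloor 1/\alpha\rfloor}$ up to logarithmic factors. The exponent thus jumps at $\alpha=1/2,1/3,\ldots$. Two moves suffice for irreducibility, but any fixed number forces a stretched exponential relaxation time. The restriction to affine maps is essential: exact generalized Gibbs updates along two coordinatewise groups, one of them oscillatory, have relaxation time $O(\kappa^2k^4)$ for every $C^2$ strongly log-concave target with condition number $\kappa$.

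*Keywords:* Generalized Gibbs sampler; High dimension; Move type; Spectral gap; TMCMC.

Throughout, DB denotes Dutta and Bhattacharya (2014), and section numbers beginning with S- refer to their supplement.

## 1 Introduction

In TMCMC a single scalar $\epsilon$ drives all $k$ coordinates, and the remaining randomness lies in the move type. The additive algorithm shown to be irreducible in Section S-3 has $2^k$ move types. The generalized Gibbs method of Liu and Sabatti (2000) also uses scalar draws, but works with a fixed list of transformation groups.

Section S-8 argues that blockwise generalized Gibbs updates cannot, on their own, be irreducible in general. Its examples apply the same map to every coordinate. The obstruction is real in that case, because a common increasing map preserves the order of the coordinates. We ask how short the list of moves can be, and at what cost, when different coordinates may move at different rates.

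### 1.1 Overview of the results

Call $x\mapsto x+\epsilon b$ and $x\mapsto(e^{\epsilon a_i}x_i)_i$, and more generally any one-parameter group of coordinatewise affine maps, a *location–scale move*. Two such moves give irreducibility for every positive continuous target (Theorem 1).

Let $\tau(k,r)$ be the best relaxation time that a reversible chain with $r$ location–scale moves can attain on the standard normal target. Our main result, Theorem 4, says that for each fixed $j\ge1$, up to powers of $\log k$ in both the range and the value,
$$
\tau(k,r)\approx k\,(k/r)^j\qquad\text{for}\qquad k^{1/(j+1)}\ll r\ll k^{1/j}.
$$
For example, reducing $r$ from slightly above $\sqrt k$ to slightly below it raises the optimum from about $k^{3/2}$ to about $k^2$. Polynomial relaxation requires $r\ge k^{\Omega(1)}$. The lower bound allows arbitrary step laws and a state-dependent choice of move, and it also holds for mixing from a warm start.

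Informally, the commutator of a scaling and a translation is a new translation. Commutators with fewer than $j$ scalings span only about $r^j$ directions. If $r^j\ll k$, most directions therefore need $j$ scalings, and each of these changes a typical coordinate by a relative amount of only $\sqrt{r/k}$.

Theorem 5 shows that two moves can give polynomial relaxation, for all well-conditioned log-concave targets, if one of them is not affine.

### 1.2 Brief overview of earlier work

Liu and Wu (1999), Liu and Sabatti (2000) and Hobert and Marchev (2008) use group moves to improve an underlying sampler. Dey and Bhattacharya (2016, 2017) study geometric ergodicity and optimal scaling of TMCMC with exponentially many move types. For strongly log-concave targets with condition number $\kappa$, relaxation time $O(\kappa k)$ is known for random walk Metropolis (Andrieu et al., 2024) and for random-scan Gibbs sampling (Ascolani et al., 2024). Both use at least $k$ directions. We know of no earlier bound that gives the dependence on the number of moves when it is smaller than $k$.

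Several of our tools come from elsewhere. The upper bounds use the duality method that Kook and Vempala (2026) applied to hit-and-run. Poincaré inequalities for bracket-generating vector fields in fixed dimension go back to Jerison (1986). Generating directions by commutators or by separated frequencies is familiar in control theory (Li and Khaneja, 2006; Sussmann and Liu, 1991). The determinant argument in Lemma 2 is adapted from the theory of ridge leverage scores (Cohen et al., 2016).

## 2 Samplers based on $r$ moves

Products, powers and exponentials of vectors are taken coordinatewise. We write $\langle\cdot,\cdot\rangle$ for the inner product, $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|$ for the $L^2$ norm under the target, and $\gamma$ for the standard normal law.

**Definition 1 (Move).** A move is the flow $(T_\epsilon)_{\epsilon\in\mathbb R}$ of a system $\dot x_i=w_i(x_i)$, $i=1,\ldots,k$. It is a location–scale move if $w(x)=ax+b$ for some $(a,b)\ne0$. In that case
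$$
T_\epsilon x=e^{\epsilon a}\Big(x+\int_0^\epsilon e^{-ua}b\,du\Big).\tag{2.1}
$$

**Definition 2 (Relaxation time).** Let $X,Y$ be successive states of a stationary reversible chain with kernel $K$. Its spectral gap is
$$
\mathrm{Gap}(K)=\inf_f\frac{E(f(X)-f(Y))^2}{2\operatorname{Var}f(X)},
$$
and its relaxation time is $1/\mathrm{Gap}(K)$.

Let $\mathcal K(k,r)$ be the class of $\gamma$-reversible kernels on $\mathbb R^k$ for which there are at most $r$ location–scale moves such that $K(x,\cdot)$ is carried by their orbits through $x$. Put
$$
\tau(k,r)=\inf_{K\in\mathcal K(k,r)}1/\mathrm{Gap}(K).
$$
For the target $\gamma$, this class contains additive and log-additive TMCMC with $r$ conjugate pairs of move types. It also contains the following algorithm and its Metropolis versions, when their moves are of location–scale type.

---

**Algorithm 2.1.** *Generalized Gibbs sampler based on moves $T^1,\ldots,T^r$.*

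- Input: a starting point $x^{(0)}$ and a run length $n$.
- For $t=0,\ldots,n-1$:
  1. Draw $h$ uniformly from $\{1,\ldots,r\}$.
  2. Draw $\epsilon$ with density proportional to $\pi(T^h_\epsilon x^{(t)})\det\nabla T^h_\epsilon(x^{(t)})$.
  3. Set $x^{(t+1)}=T^h_\epsilon x^{(t)}$.
- End for.

---

For the moves used in Sections 4 and 6, the density in step 2 is integrable for almost every state. The $h$-th update is then the conditional expectation $E_h$ given the orbit, and the Dirichlet form is $r^{-1}\sum_h\|f-E_hf\|^2$.

**Theorem 1.** *Let $\pi$ be a positive continuous density on $\mathbb R^k$, and let $g$ be a positive, continuous, symmetric density on $\mathbb R$. Put $a=(1,2,\ldots,k)$ and $\mathbf 1=(1,\ldots,1)$. Consider the Metropolis chain that draws $\epsilon\sim g$ and proposes $x+\epsilon\mathbf 1$ or $e^{\epsilon a}x$ with probability $1/2$ each, including the Jacobian in its acceptance ratio. This chain is Lebesgue irreducible and aperiodic, and every compact set is small.*

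*Proof.* Alternate $k$ scalings with parameters $t_m\in[1,2]$ and $k$ translations with parameters $\epsilon_m$. With $S_m=t_1+\cdots+t_m$, the endpoint is
$$
e^{S_ka}\Big(x+\sum_m\epsilon_me^{-S_ma}\Big).
$$
The matrix $(e^{-iS_m})_{i,m}$ is of Vandermonde type, and its inverse is bounded over the chosen $t_m$.

If the initial and final points lie in compact sets $A$ and $B$, the $\epsilon_m$ and all intermediate points are bounded. The proposal densities and acceptance probabilities along the path are then bounded below. Changing variables from $(\epsilon_m)$ to the endpoint gives $K^{2k}(x,dy)\ge c\,1_B(y)\,dy$ for $x\in A$, with $c>0$. Since $A$ and $B$ are arbitrary, all three assertions follow. ∎

## 3 Lower bound on the relaxation time for location–scale moves

### 3.1 Two preliminary lemmas

The first lemma bounds the step of any stationary chain along a given move.

**Lemma 1.** *Let $T$ be a location–scale move with $|a|^2+|b|^2=1$. There is a function $Z$ such that, for almost every $x$, $Z(T_\epsilon x)-Z(x)=\epsilon$ for all $\epsilon$. Moreover $\|Z\|_{L^p(\gamma)}=O(p^{5/2})$ for $p\ge2$, with an absolute constant.*

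*Proof.* For each $i$ with $c_i=(a_i^2+b_i^2)^{1/2}>0$, write $(a_i,b_i)=\pm c_i(\sin\theta,\cos\theta)$ with $\cos\theta\ge0$. With the same sign, set
$$
h_i(u)=\pm\frac{\log|\cos\theta+u\sin\theta|}{\sin\theta},
$$
read as $\pm u$ when $\sin\theta=0$. Since $h_i'(u)(a_iu+b_i)=c_i$, the function $Z(x)=\sum_ic_i(h_i(x_i)-Eh_i)$ satisfies the identity.

Put $v=\cos\theta+u\sin\theta$, so that $|v-1|\le|\sin\theta|(1+|u|)$. If $|v|\ge1/2$, then $|h_i(u)|\le2(1+|u|)$. Otherwise $1/|\sin\theta|\le2(1+|u|)$, and
$$
|h_i(u)|\le4(1+|u|)^2+2(1+|u|)\log_+\frac1{|u+\cot\theta|}.
$$
Hence $\|h_i\|_{L^p}=O(p^2)$ uniformly in $\theta$. Symmetrization, Khintchine's inequality and $\sum c_i^2=1$ give the bound on $Z$. ∎

The second lemma discards the coordinates on which the moves are concentrated.

**Lemma 2.** *For $h=1,2$, let $V_h\subset\mathbb R^k$ be a subspace of dimension at most $n_h$, where $n_h\ge1$, and let $\delta_h>0$. Put $\ell_h=4n_h\log(1+\delta_h^{-2})/k$. There are a set $I$ of at least $k/2$ coordinates and subspaces $V_h'\subset\mathbb R^I$ such that:*

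1. *$\operatorname{dist}(v_I,V'_h)\le\delta_h|v|$ for all $v\in V_h$;*
2. *each $v'\in V'_h$ equals $v_I$ for some $v\in V_h$ with $|v|\le|v'|/\delta_h$;*
3. *the orthogonal projection onto $V'_h$ has diagonal entries at most $2\ell_h$.*

*Proof.* Let the columns of $A_h$ be an orthonormal basis of $V_h$, and let $A_{h,I}$ consist of the rows in $I$. Define
$$
\Phi(I)=\sum_{h=1}^2\ell_h^{-1}\log\det(\mathrm{Id}+\delta_h^{-2}A_{h,I}^TA_{h,I}).
$$
Both summands increase with $I$, and $0\le\Phi\le k/2$. Choose $I$ to maximize $|I|-\Phi(I)$. Then $|I|\ge k/2$, and $\Phi(I)-\Phi(I\setminus\{i\})\le1$ for $i\in I$.

Let $H_h=A_{h,I}(\delta_h^2\mathrm{Id}+A_{h,I}^TA_{h,I})^{-1}A_{h,I}^T$. Removing row $i$ multiplies the $h$-th determinant by $1-(H_h)_{ii}$. Consequently $(H_h)_{ii}\le\ell_h$.

Take $V_h'$ to be the span of the left singular vectors of $A_{h,I}$ with singular value at least $\delta_h$. Properties 1 and 2 are immediate. Property 3 holds because the projection onto $V_h'$ is at most $2H_h$. ∎

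### 3.2 Bound on the spectral gap and on mixing from a warm start

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $r,j\ge1$ be integers, let $L\ge\max\{2,j,\log k\}$, and suppose that*
$$
NL^C\le k,\qquad\text{where }N=r\binom{r+j-1}{j-1}.
$$
*Then every $K\in\mathcal K(k,r)$ satisfies*
$$
\mathrm{Gap}(K)\le\lambda:=\frac1k\Big(\frac{rL^C}{k}\Big)^j+e^{-L}.
$$
*Moreover, for each $n\le10^{-6}/\lambda$ there is a coordinate $i$ such that the chain started from $\gamma(\cdot\mid x_i>0)$ is at total variation distance at least $0.4$ from $\gamma$ after $n$ steps.*

*Proof.* Write $A\lesssim B$ if $A\le L^cB$ for an absolute constant $c$. We choose $C$ last, much larger than all these exponents. Thus any quantity that is $\lesssim\sqrt{N/k}$ is smaller than any prescribed absolute constant.

Call an event negligible if its probability is $O(ke^{-20L})$. A vector-valued polynomial $F$ of degree at most two satisfies $\|F\|_{L^p(\gamma)}\le(p-1)\|F\|$ for $p\ge2$. This follows from Gaussian hypercontractivity (Janson, 1997, Chapter 5) and Minkowski's inequality. Taking $p=20L$ gives
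$$
|F|\lesssim\|F\|\quad\text{outside an event of probability }e^{-20L}.\tag{3.1}
$$

Let $X,Y$ be successive states at stationarity. We shall construct a set $I$ with $|I|\ge k/2$ and a function $f:\mathbb R^I\to\mathbb R^I$ such that
$$
E|f(X_I)-X_I|^2\le10^{-6}k,\qquad E|f(X_I)-f(Y_I)|^2\le k\lambda/2.\tag{3.2}
$$

**Step 1: choice of coordinates.** Normalize the moves so that $|a_h|^2+|b_h|^2=1$. Let $S$ be the span of the $a_h$. Let $W$ be the span of all products $b_hs_1\cdots s_d$ with $0\le d<j$ and $s_1,\ldots,s_d\in S$. Then $\dim S\le r$ and $\dim W\le N$.

Put $\delta=e^{-10L}$ and $\ell=r/k$. Apply Lemma 2 to $S$ with tolerance $\delta$ and to $W$ with tolerance $\delta^{2j}$. This gives $I$, $S'$ and $W'$. In $\mathbb R^I$, let $P$ project onto $S'$ and let $Q$ project onto $(W')^\perp$. Then $P_{ii}\lesssim\ell$ and $Q_{ii}\ge0.99$. The bound on $P_{ii}$ implies
$$
\|s\|_\infty\lesssim\sqrt\ell\,|s|\quad(s\in S'),\qquad |P(uv)|\lesssim\sqrt\ell\,|u||v|\quad(u,v\in\mathbb R^I).\tag{3.3}
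$$

From now on $b_h$ denotes its restriction to $I$. Suppose $s\in S'$ and $\|s\|_\infty\le1$. Then $s$ is the restriction of an element of $S$ of norm at most $\sqrt k/\delta\le\delta^{-2}$. Hence $|Q(s^db_h)|\le\delta^{2j-2d}\le\delta$ for $d<j$. Expanding the exponential gives
$$
|Q(e^sb_h)|\le3\big(\|s\|_\infty^j+\delta\big).\tag{3.4}
$$

**Step 2: the form of one transition.** Put $a'_h=P(a_h)_I$, so that $|(a_h)_I-a_h'|\le\delta\le\sqrt\ell$. Apply Lemma 1 and Markov's inequality to both $X$ and $Y$, for every move. Outside a negligible event, $Y=T^h_\epsilon X$ for some $h$ and some $|\epsilon|\lesssim1$. We may also assume $\|X\|_\infty\lesssim1$.

By (3.3), $|\epsilon|\,\|a_h'\|_\infty$ and $|\epsilon|\,\|(a_h)_I\|_\infty$ are both small. Hence, by (2.1), the points $x=X_I$ and $y=Y_I$ satisfy
$$
y=e^{\epsilon a'_h}\Big(x+\int_0^\epsilon e^{-ua'_h}b_h\,du+v\Big),\qquad|\epsilon|\lesssim1,\quad|v|\lesssim\delta.\tag{3.5}
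$$

In the next two steps we find a set $G\subset\mathbb R^I$ with negligible complement, a number $\rho\lesssim\sqrt\ell$, and a function $f$ on $G$ such that
$$
|f(x)-Qx|\lesssim\sqrt r,\qquad|f(y)-f(x)|\lesssim\rho^j+\delta.\tag{3.6}
$$
The first bound is to hold for all $x\in G$, and the second for all $x,y\in G$ related by (3.5).

**Step 3: the case $j=1$.** Set $\zeta(x)=\frac12P(x^2-\mathbf 1)$ and $f(x)=Q(x-x\zeta(x))$. Under $\gamma$,
$$
E\zeta_i^2=\tfrac12P_{ii}\lesssim\ell,\qquad E\big|P\big(a_h'(x^2-\mathbf 1)+b_hx\big)\big|^2=\sum_iP_{ii}(2a_{h,i}'^{\,2}+b_{h,i}^2)\lesssim\ell.
$$
By (3.1), there is a set $G$ with negligible complement on which, for all $h$,
$$
\|x\|_\infty\lesssim1,\qquad\|\zeta(x)\|_\infty\lesssim\sqrt\ell,\qquad\big|P\big(a_h'(x^2-\mathbf 1)+b_hx\big)\big|\lesssim\sqrt\ell.
$$
The first bound in (3.6) follows.

For the second, write $\simeq$ for equality up to a vector of norm $\lesssim\sqrt\ell$. By (3.3) and (3.5), $y-x\simeq\epsilon(a_h'x+b_h)$, and in particular $|y-x|\lesssim1$. Therefore
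$$
\zeta(y)-\zeta(x)=P(x(y-x))+\tfrac12P((y-x)^2)\simeq\epsilon P(a_h'x^2+b_hx)\simeq\epsilon a_h'.
$$
Using (3.4) with $s=0$, we obtain
$$
f(y)-f(x)=Q\big[(y-x)-(y-x)\zeta(y)-x(\zeta(y)-\zeta(x))\big]\simeq\epsilon Qb_h\simeq0.
$$
This proves (3.6) with $\rho=\sqrt\ell$.

**Step 4: the case $j\ge2$.** Now $N\ge r^2$, so any quantity that is $\lesssim\xi:=\sqrt{\ell r}=r/\sqrt k$ is small. We shall estimate the accumulated scaling by a moment equation that involves the state only through $Q$. Define
$$
\zeta(x)=\tfrac12P\big((Qx)^2-\operatorname{diag}Q\big),\qquad J(x)\alpha=P\big((Qx)\,Q(\alpha x)\big)\quad(\alpha\in S').
$$
Write $x_s=e^{-s}x$. The derivative of $s\mapsto\zeta(x_s)$ on $S'$ is $-J(x_s)$.

*(a) The derivative is close to $-\mathrm{Id}$.* The mean $\bar J$ of $J(x)$ under $\gamma$ is the compression of the matrix $(Q_{il}^2)$ to $S'$. That matrix has nonnegative entries, row sums $Q_{ii}\in[0.99,1]$, and diagonal entries $Q_{ii}^2$. By Gershgorin's theorem, $\|\bar J-\mathrm{Id}\|_{\rm op}\le0.03$.

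Use $\operatorname{Var}(x^TBx)\le2|B|^2$ and sum over an orthonormal basis of $S'$. This gives
$$
E|\zeta(x)|^2\le r/2,\qquad E|J(x)-\bar J|^2\le2\sum_{i,l}P_{ii}Q_{il}^2P_{ll}\lesssim\xi^2.
$$
By (3.1), there are $R\lesssim\sqrt r$ and a set $G_0$ with negligible complement on which
$$
\|x\|_\infty+\|Qx\|_\infty\lesssim1,\qquad|\zeta(x)|\le R,\qquad|J(x)-\bar J|\lesssim\xi.
$$
We take $R$ large enough to bound $|\epsilon|$ in (3.5) as well.

Let $B$ be the ball of radius $20R$ about the origin in $S'$. For $x\in G_0$ and $s\in B$, we have $\|s\|_\infty\lesssim\xi$ and $|x_s-x|\lesssim\sqrt r$. In the identity
$$
(J(x_s)-J(x))\alpha=P\big(Q(x_s-x)\,Q(\alpha x_s)\big)+P\big((Qx)\,Q(\alpha(x_s-x))\big),
$$
both terms have norm $\lesssim\xi|\alpha|$, by (3.3). Hence $s\mapsto s+\zeta(x_s)$ is $\frac1{10}$-Lipschitz on $B$.

*(b) A centred estimator of scale.* For $\mu\in S'$ with $|\mu|\le2R$, the map $s\mapsto s+\zeta(x_s)-\mu$ is a contraction of $B$ into itself. Its fixed point $s_\mu(x)$ solves $\zeta(x_s)=\mu$ and is Lipschitz in $\mu$. It satisfies
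$$
|s_\mu(x)|\le4R,\qquad|\mu+s_\mu(x)|\le|\zeta(x)|+|s_\mu(x)|/10\le2R.
$$
Apply Brouwer's theorem to $\mu\mapsto\mu+E[s_\mu\mid G_0]$. We obtain $\mu$ with $E[s_\mu\mid G_0]=0$. Fix this $\mu$ and write $s(x)=s_\mu(x)$.

*(c) Stability of the estimator.* Let $x,y\in G_0$, and let $\alpha\in S'$ with $|\alpha|\le R$. Put $s=s(x)$ and $\Delta=Q(y_{s+\alpha}-x_s)$. The contraction property for $y$ gives
$$
|s(y)-s-\alpha|\le\tfrac{10}9|\zeta(y_{s+\alpha})-\zeta(x_s)|=\tfrac59\big|P\big(\Delta\,(Qy_{s+\alpha}+Qx_s)\big)\big|.
$$
The vector $Qy_{s+\alpha}+Qx_s$ differs from $Qy+Qx$ by a vector of norm $\lesssim\sqrt r$. By (3.3) and the definition of $G_0$,
$$
|s(y)-s(x)-\alpha|\lesssim|\Delta|.\tag{3.7}
$$

Taking $\alpha=0$ shows that each coordinate $s_i$ has Lipschitz constant $\lesssim\sqrt\ell$ on $G_0$. Extend it to $\mathbb R^I$ with the same constant. The extension has standard deviation $\lesssim\sqrt\ell$ and mean zero on $G_0$. Since $\gamma(G_0)\ge1/2$, its overall mean has absolute value $\lesssim\sqrt\ell$. Gaussian concentration now gives $G\subset G_0$, with negligible complement, on which $\|s(x)\|_\infty\lesssim\sqrt\ell$.

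*(d) The test function.* Define $f(x)=Q(e^{-s(x)}x)$ on $G$. The first bound in (3.6) is clear. If $x,y\in G$ satisfy (3.5), take $\alpha=\epsilon a'_h$. Then
$$
\Delta=\int_0^\epsilon Q\big(e^{-s(x)-ua'_h}b_h\big)\,du+Q(e^{-s(x)}v).
$$
The exponents here lie in $S'$ and have supremum norm at most some $\rho\lesssim\sqrt\ell$. Thus (3.4) gives $|\Delta|\lesssim\rho^j+\delta$. Finally,
$$
f(y)-f(x)=\Delta+Q\big((e^{-s(y)}-e^{-s(x)-\alpha})y\big),
$$
which has norm $\lesssim|\Delta|$ by (3.7). This proves (3.6).

**Step 5: conclusion.** Put $f(x)=Qx$ outside $G$. Then $E|f(X_I)-X_I|^2\lesssim r+N$, which gives the first part of (3.2). Also $E|f(X_I)|^4=O(k^2)$. Applying Cauchy–Schwarz on the negligible events, we get
$$
E|f(X_I)-f(Y_I)|^2\le L^c(\rho^{2j}+\delta^2)+O(ke^{-9L}).
$$
For large $C$ this is at most $k\lambda/2$, completing (3.2).

The first part of (3.2) implies $\sum_i\operatorname{Var}f_i\ge k/3$. Summing the inequality that defines the gap over the coordinates of $f$ yields $\mathrm{Gap}(K)\le\lambda$.

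For the last assertion, let $X^{(n)}$ be the stationary chain. Since $1-u^n\le n(1-u)$ on $[-1,1]$, the spectral theorem gives
$$
E|f(X^{(n)}_I)-f(X^{(0)}_I)|^2\le nk\lambda/2.
$$
If $n\le10^{-6}/\lambda$, this and (3.2) show that some $i\in I$ has $E(X_i^{(n)}-X_i^{(0)})^2\le2\cdot10^{-5}$. The signs of these two variables differ with probability at most $\Pr(|X_i^{(0)}|\le0.1)+0.002<0.1$. By reversibility, this is also the probability that $X_i^{(n)}<0$ given $X_i^{(0)}>0$. The corresponding probability under $\gamma$ is $1/2$. ∎

## 4 A generalized Gibbs sampler attaining the lower bound

### 4.1 Dual form of the spectral gap

In this subsection $\pi\propto e^{-U}$, where $U\in C^2$ and $\kappa^{-1}\mathrm{Id}\preceq\nabla^2U\preceq\mathrm{Id}$. Let $H$ be the completion of the smooth compactly supported functions, scalar or vector-valued, under the norm
$$
\|\psi\|_H^2=E|\psi|^2+E|\nabla\psi|^2.
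$$
For a vector field put $\mathcal D\psi=\langle\nabla U,\psi\rangle-\operatorname{div}\psi$. Integration by parts gives $E[F\mathcal D\psi]=E\langle\nabla F,\psi\rangle$ for $F\in H$, and
$$
E(\mathcal D\psi)^2=E\operatorname{tr}\big((\nabla\psi)(\nabla\psi)\big)+E\langle\nabla^2U\psi,\psi\rangle\le\|\psi\|_H^2.\tag{4.1}
$$
For a subspace $V\subset\mathbb R^k$ define the seminorm
$$
[f]_V=\sup\{E[f\mathcal D\psi]:\psi\text{ takes values in }V,\ \|\psi\|_H\le1\}.
$$
Let $E_V$ denote conditional expectation given the component in $V^\perp$.

**Lemma 3.** *For $f\in L^2(\pi)$,*
$$
[f]_V\le\|f-E_Vf\|,\qquad\|f-Ef\|\le\sqrt\kappa\,[f]_{\mathbb R^k}.
$$
*If $w$ is a smooth bounded vector field with bounded derivative, and $E_w$ is conditional expectation on the invariant sets of its flow, then*
$$
E[f\mathcal D(\chi w)]\le\|f-E_wf\|\,\|\chi w\|_H\qquad\text{for all scalar }\chi\in H.
$$

*Proof.* By density we may take the test functions to be smooth and compactly supported. If $\psi$ takes values in $V$, then $E_V\mathcal D\psi=0$. The first inequality follows from (4.1).

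If $g$ is invariant under the flow $T$ of $w$, then $\int g(x)\,(\chi\pi)(T_\epsilon x)\det\nabla T_\epsilon(x)\,dx$ does not depend on $\epsilon$. Differentiating at zero gives $E[g\mathcal D(\chi w)]=0$. The last inequality again follows from (4.1).

For the second inequality, the identity in (4.1) shows that $\|\nabla u\|_H^2\le\kappa\|\mathcal D\nabla u\|^2$. The functions $\mathcal D\nabla u$, $u\in C_c^\infty$, are dense among the centred functions in $L^2(\pi)$ (Cordero-Erausquin et al., 2004, Lemma 3). Letting $\mathcal D\nabla u$ tend to $f-Ef$ proves the claim. ∎

### 4.2 The gain from one family of scalings

For the rest of Section 4 the target is $\gamma$, so that $\kappa=1$.

**Lemma 4.** *Write $\mathbb R^k=(\mathbb R^d)^n$ with $d\ge3$. For a subspace $\Lambda\subset\mathbb R^d$, put $V=\{(v,\ldots,v):v\in\Lambda\}$ and $V^+=\Lambda^n$. Let $E^*$ denote conditional expectation given the directions of the $n$ blocks. Then*
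$$
[f]_{V^+}\le6\sqrt k\,\big([f]_V+\|f-E^*f\|\big).
$$

*Proof.* Put $F=E^*f$. Each seminorm is bounded by the $L^2$ norm, so it suffices to show $[F]_{V^+}\le\sqrt{18k}\,[F]_V$.

Write the $u$-th block as $x_u=R_u\theta_u$ with $|\theta_u|=1$. The radii are independent $\chi_d$ variables, independent of $\theta=(\theta_u)$, and $ER^{-2}=1/(d-2)$. By $L^2$ continuity we may assume that $F$ is a smooth function of $\theta$. Then $F\in H$, and $\nabla_{x_u}F=g_u(\theta)/R_u$ for smooth functions $g_u$.

Let $\psi=(\psi_u)$ be a smooth, compactly supported field with values in $V^+$. Put
$$
\Psi_u(\theta)=E[\psi_u/R_u\mid\theta],\qquad\varphi(R)=\frac{d-R^2}{E(1/R)},\qquad\chi=\sum_v\varphi(R_v)\Psi_v(\theta).
$$
We have $E\varphi(R)=0$. Since $ER=(d-1)E(1/R)$, we also have $E[\varphi(R)/R]=1$. Thus $E[\varphi(R_v)/R_u]=1_{\{u=v\}}$. The field $\bar\chi=(\chi,\ldots,\chi)$ takes values in $V$, and
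$$
E\langle\nabla F,\bar\chi\rangle=\sum_uE\langle g_u,\Psi_u\rangle=E\langle\nabla F,\psi\rangle.\tag{4.2}
$$

It remains to bound $\|\chi\|_H$. Cauchy–Schwarz gives
$$
E|\Psi_v|^2\le\frac{E|\psi_v|^2}{d-2},\qquad E|\nabla_{\theta_u}\Psi_v|^2\le E\Big[\frac{R_u^2}{R_v^2}\Big]E|\nabla_{x_u}\psi_v|^2\le3E|\nabla_{x_u}\psi_v|^2.
$$
From $E(1/R)\ge d^{-1/2}$ and the moments of $\chi_d$, we obtain
$$
E\varphi^2\le2d^2,\qquad E(\varphi')^2\le4d^2,\qquad E[\varphi(R_v)^2/R_u^2]\le\frac{2d^2}{d-2}\le6d\quad\text{for all }u,v.
$$

Hence $E|\chi|^2\le6d\,E|\psi|^2$. The radial derivatives $\varphi'(R_u)\Psi_u$ contribute at most $12d\,E|\psi|^2$ to $\|\chi\|_H^2$.

The tangential derivative in block $u$ is $R_u^{-1}\sum_v\varphi(R_v)\nabla_{\theta_u}\Psi_v$. Its summands are orthogonal in $L^2$: of two distinct indices, at least one differs from $u$, and the corresponding factor $\varphi$ is centred and independent of the rest. These derivatives therefore contribute at most $18d\,E|\nabla\psi|^2$.

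Altogether $\|\bar\chi\|_H^2=n\|\chi\|_H^2\le18k\|\psi\|_H^2$. Together with (4.2), this proves the lemma. ∎

### 4.3 Construction of the moves

**Theorem 3.** *Let $j\ge1$ and $C_j=2(j+1)3^j$. Suppose $C_jk^{1/(j+1)}\le r\le k$. There are at most $r$ moves, each a common translation or a common scaling of a subset of the coordinates, for which Algorithm 2.1 with target $\gamma$ has relaxation time at most*
$$
(j+1)36^jC_j^{j+1}\;k\,(k/r)^j.
$$

*Proof.* First consider an array of $D=n^{j+1}$ coordinates indexed by $(i_0,\ldots,i_j)\in\{1,\ldots,n\}^{j+1}$, where $n\ge3$. For each $u\le n$, use the translation of the slice $\{i_0=u\}$ and the scalings of the slices $\{i_l=u\}$, $1\le l\le j$. This gives $(j+1)n$ moves.

Let $V_l$ consist of the arrays that depend only on $(i_0,\ldots,i_l)$, so that $V_j=\mathbb R^D$. Let $E_l^*$ be the product of the $n$ scaling updates in direction $l$. Apply Lemma 4 with the slices $\{i_l=u\}$ as blocks, taking $\Lambda$ to be the vectors that depend only on $(i_0,\ldots,i_{l-1})$. It gives
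$$
[f]_{V_l}\le6\sqrt D\,\big([f]_{V_{l-1}}+\|f-E_l^*f\|\big).
$$
Iterating and using Lemma 3,
$$
\|f-Ef\|\le(6\sqrt D)^j\Big(\|f-E_{V_0}f\|+\sum_{l=1}^j\|f-E^*_lf\|\Big).
$$
The updates in any one direction are commuting orthogonal projections. Such projections satisfy $\mathrm{Id}-\prod_hE_h\preceq\sum_h(\mathrm{Id}-E_h)$. Therefore
$$
\operatorname{Var}f\le(j+1)(36D)^j\sum_h\|f-E_hf\|^2.\tag{4.3}
$$

For general $k$ and $r$, take $n=\lfloor(C_jk/r)^{1/j}\rfloor$. The hypotheses give
$$
n\ge3,\qquad D\le k,\qquad 2(j+1)k/r\le n^j\le C_jk/r.
$$
Cover the $k$ coordinates by $\lceil k/D\rceil$ sets of size $D$, allowing overlaps, and use the array moves on each set. The number of moves is at most $2(j+1)k/n^j\le r$.

Under $\gamma$, the operators that resample these sets commute, and their product is $E$. Applying (4.3) conditionally to each set shows that (4.3) holds on $\mathbb R^k$, with the sum taken over all the moves. The relaxation time is thus at most $r(j+1)36^j(n^j)^{j+1}$, which gives the stated bound. ∎

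## 5 Optimal relaxation time for location–scale moves

**Theorem 4.** *Let $C$ be the constant of Theorem 2 and $C_j$ that of Theorem 3.*

*(i) Fix $j\ge1$. There are positive constants $A_j,B_j$ such that, for all large $k$ and all $r$ with $C_jk^{1/(j+1)}\le r\le k^{1/j}/(\log k)^{C+1}$,*
$$
\frac{A_j}{(\log k)^{Cj}}\;k\Big(\frac kr\Big)^j\le\tau(k,r)\le B_j\,k\Big(\frac kr\Big)^j.
$$
*In particular, if $0<\alpha<1$ and $1/\alpha$ is not an integer, then*
$$
\lim_{k\to\infty}\frac{\log\tau(k,\lfloor k^\alpha\rfloor)}{\log k}=1+(1-\alpha)\lfloor1/\alpha\rfloor.
$$

*(ii) If $r=k^{o(1)}$, then $\tau(k,r)$ grows faster than every power of $k$.*

*(iii) For fixed $r$ and all large $k$,*
$$
\tau(k,r)\ge\tfrac12\exp\big\lfloor(k/r)^{1/(r+C)}\big\rfloor.
$$

*Proof.* The upper bound in (i) is Theorem 3. For the lower bound, use Theorem 2 with $L=(j+2)\log k$. Its hypothesis holds for large $k$ because $N\le2^{j-1}r^j$, and $e^{-L}$ is smaller than the other term of $\lambda$. This argument uses only the upper restriction on $r$. Applying it for every fixed $j$ gives (ii).

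For (iii), take $j=L=\lfloor(k/r)^{1/(r+C)}\rfloor$, which exceeds $\log k$ for large $k$. Since $N\le rj^r$, we have $NL^C\le k$ and $rL^C/k\le j^{-r}\le1/e$. Hence $\lambda\le2e^{-j}$. ∎

## 6 Two moves for strongly log-concave targets

We now replace the scaling in Theorem 1 by an oscillatory move. It rescales $\tan(\omega_ix_i/2)$ in place of $x_i$.

**Theorem 5.** *Let $k\ge2$ and $\pi\propto e^{-U}$, where $U\in C^2$ and $m\,\mathrm{Id}\preceq\nabla^2U\preceq M\,\mathrm{Id}$ with $m>0$. Put $\kappa=M/m$. Run Algorithm 2.1 with the translation $x+\epsilon\mathbf 1$ and the flow*
$$
\dot x_i=w_i(x_i):=\sin(\omega_ix_i),\qquad\omega_i=8i\sqrt{kM}.
$$
*Its relaxation time is at most $c\,\kappa k(k^3+\kappa)$, for an absolute constant $c$.*

*Proof.* Rescale so that $M=1$. Write $x=y+te$ with $e=\mathbf 1/\sqrt k$ and $y\perp e$. Let $p(x)$ be the conditional density of $t$ given $y$, and let $t^*$ be its mode.

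The Hessian bounds give $\sup p<1/2$ and $E[(t-t^*)^2\mid y]\le\kappa$. Also $\nabla\log p=E[\nabla U\mid y]-\nabla U$, and $\nabla U$ is 1-Lipschitz. Hence
$$
|\nabla\log p|\le|t-t^*|+\sqrt\kappa.\tag{6.1}
$$

Let $h<1$ be the period of $t\mapsto\sin8t$, and put $\sigma(x)=h\sum_{n\in\mathbb Z}p(x+nhe)$. A Riemann sum of mesh $h$ differs from the integral by at most $h/2$ times the total variation of the integrand. As functions of $t$, $p$ and $|t-t^*|p$ have total variation at most $1$ and $2$, respectively. Together with (6.1), this gives
$$
\tfrac12\le\sigma\le\tfrac32,\qquad|\nabla\sigma|\le4\sqrt\kappa.
$$

If $g$ is $h$-periodic in $t$, then $E[g/\sigma\mid y]$ is the average of $g$ over one period. Since $w_i(x_i)=\sin(\omega_iy_i+8it)$, orthogonality of distinct frequencies yields
$$
E[\,2ww^T/\sigma\mid y\,]=\mathrm{Id}.\tag{6.2}
$$
In particular $E[\langle w,v\rangle^2\mid y]\le|v|^2$ for every vector $v$.

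Let $F$ be a smooth compactly supported function of $y$, and let $\psi$ be a smooth compactly supported vector field. Put
$$
\Psi(y)=E[\psi\mid y],\qquad\chi=2\langle w,\Psi\rangle/\sigma.
$$
By (6.2), $E[\chi w\mid y]=\Psi$. Since $\nabla F$ depends only on $y$,
$$
E[F\mathcal D\psi]=E\langle\nabla F,\Psi\rangle=E\langle\nabla F,\chi w\rangle=E[F\mathcal D(\chi w)].\tag{6.3}
$$

We next bound $\|\chi w\|_H$. We have $E|\Psi|^2\le E|\psi|^2$ and
$$
\nabla_y\Psi=E[\nabla_y\psi+\psi\otimes\nabla_y\log p\mid y].
$$
By (6.1) and Cauchy–Schwarz, $E|\nabla\Psi|^2\le8\kappa\|\psi\|_H^2$. Moreover,
$$
\nabla\chi=\frac2\sigma\big((\nabla w)\Psi+(\nabla\Psi)^Tw\big)-\chi\frac{\nabla\sigma}\sigma,
$$
and $\nabla w$ is diagonal with entries at most $8k^{3/2}$ in absolute value. Using (6.2), we find
$$
E\chi^2=O(\|\psi\|_H^2),\qquad E|\nabla\chi|^2=O\big((k^3+\kappa)\|\psi\|_H^2\big).
$$
As $|w|^2\le k$ and $|\nabla w|^2\le64k^4$, it follows that $\|\chi w\|_H^2=O\big(k(k^3+\kappa)\|\psi\|_H^2\big)$.

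Lemma 3 and (6.3) now give
$$
\operatorname{Var}F=O\big(\kappa k(k^3+\kappa)\big)\,\|F-E_2F\|^2.
$$
By density this holds for every square-integrable function of $y$. For $f\in L^2(\pi)$, take $F=E_1f$. Then
$$
\operatorname{Var}f=\|f-E_1f\|^2+\operatorname{Var}F,\qquad\|F-E_2F\|\le\|f-E_1f\|+\|f-E_2f\|,
$$
and the theorem follows. ∎

## 7 Discussion of the scope of the results

The $2^k$ move types of Section S-3 can be reduced to two without losing irreducibility, provided that a scaling is allowed. For location–scale moves on the normal target, Theorem 4 gives the cost of reducing their number.

Theorems 2–4 concern that target and reversible chains. They do not cover negative multipliers, which lie in no one-parameter group of the form (2.1). The behaviour of $\tau(k,r)$ inside the polylogarithmic windows around $r=k^{1/j}$ remains open, as does the sharpness of Theorem 4(iii).

Theorem 5 counts exact univariate draws. The density along the oscillatory move need not be log-concave, and we have not bounded the cost of sampling from it. We do not know whether the exponent 4 is optimal.
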